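# On Auditing Stochastic Gradients for Byzantine Convex Optimization with Overlapping Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study stochastic convex optimization with n workers, an α-fraction of which are Byzantine, when the honest workers have different data distributions. The domain and the gradients are bounded, and the law of each honest worker's gradient is at most β times the pooled honest law. For α < 1/(1+β), we give a polynomial-time algorithm with error at most γ + αβΔ/(1−(1+β)α). The misfit Δ vanishes when convex sample losses share a minimizer. For smooth objectives, and away from the threshold, the algorithm takes Õ(1/γ + 1/(nγ²) + α²/γ²) iterations in any dimension. The threshold is sharp for β > 1, and the residual error is optimal within a factor of two for β ≥ 2. The algorithm uses gradient noise as evidence, and removing the noise can be exponentially costly. On a family with a nonsmooth convex objective, nonconvex local objectives and Δ = 0, it runs in polynomial time, while any algorithm that receives only exact local values and gradients needs exp(Ω(n)) iterations.**

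***Index Terms*—Byzantine workers, Stochastic gradient descent (SGD), Variance reduction, Data heterogeneity, Oracle complexity**

## I. Introduction

A central node that learns from many workers has to separate false messages from unusual ones. When the honest workers sample from one distribution, their accumulated gradients stay close together, and workers that drift away can be removed. This gives error γ in

$$T=\tilde O\Big(\frac1\gamma+\frac1{n\gamma^2}+\frac{\alpha^2}{\gamma^2}\Big)\tag{1}$$

iterations [2]. Bulusu, Li and Varshney [1] proposed to combine this filter with the stochastic variance reduced gradient (SVRG) method, for workers that hold their own sample functions. They state the rate (1), but their proof treats each honest gradient as unbiased for the global objective. If one worker holds mostly one class and another worker a different class, this fails, and honest sums drift apart linearly.

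Two questions follow. Can (1) be attained efficiently when the honest workers really differ? Is reducing the variance the right way to get there? We give a positive answer to the first when the honest distributions overlap, up to a residual error that is unavoidable in general. For the second, we show that variance reduction can discard the information needed for an efficient defense.

**Related Work:** Variance reduction is a standard defense against Byzantine workers [3]–[5]. Heterogeneity is usually measured by distances between mean gradients, which leads to an error floor [6], [8], [9]. If these distances are allowed to grow like $B\|\nabla f\|$, the breakdown point is $1/(2+B^2)$ [7]. Here $B^2$ can be as large as the condition number, even if all workers share a minimizer.

Exact fault tolerance is possible under redundancy. However, the general algorithm enumerates subsets of workers, and the guarantees for gradient filters again depend on conditioning [10], [11]. Coding schemes require replicated data [12]. The discrepancy filter of [13] compares whole data sets, but it assumes identical honest distributions and does not address computation. Without overlap, a common labeling function does not suffice to learn a shared model [14].

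Our test is based on the lift zonoid of a distribution [15]. Applying it directly would mean deciding containment between zonotopes, which is coNP-complete in general [16]. We replace that decision by a short random walk.

**Contributions:** Under the boundedness and overlap assumptions of Section II, we prove the following.

- A polynomial-time algorithm attains (1) for smooth convex objectives, up to an explicit floor and a factor that depends on the distance of α from $1/(1+\beta)$ (Theorem III.4). The floor is zero under bounded likelihood ratios and interpolation. The tolerated fraction depends on neither dimension nor conditioning.
- The threshold cannot be improved for $\beta>1$. Under bounded likelihood ratios with $\beta\ge2$, the floor is optimal within a factor $1+O(\alpha)$ that never exceeds two (Theorem IV.1).
- There are nonsmooth instances of the model on which replacing each honest message by its expectation raises the complexity from polynomial to exponential (Theorem IV.2). They have nonconvex local objectives and a general unbiased gradient oracle.

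## II. System Model

There are $n$ workers. An unknown fixed set $\mathcal B$ of $b=\alpha n\ge1$ workers is Byzantine, with $\alpha<1/2$. The honest set $\mathcal G$ has size $N=n-b$. Byzantine workers may collude. They see the whole past and the current honest messages, but not future random choices.

**Problem Formulation:** We consider

$$\min_{x\in X}\Big\{f(x)=\frac1N\sum_{i\in\mathcal G}f_i(x)\Big\},$$

where $X\subset\mathbb R^d$ is closed, convex and within distance $\mu$ of a given $x_1\in X$. Only $f$ is required to be convex. Let $x^*$ be a minimizer.

In iteration $t$ the central node broadcasts $x_t\in X$. Honest worker $i$ returns $g_{i,t}$, drawn from a law $P_i(x_t)$ with mean $\nabla f_i(x_t)$. These draws are independent given the past, and $\|g_{i,t}\|\le R$. The pooled law is $P(x)=\frac1N\sum_{i\in\mathcal G}P_i(x)$. Its mean $\nabla f(x)$ is a subgradient of $f$, and

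$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+L_0\|y-x\|.\tag{2}$$

For $L$-smooth $f$ we have $L_0=0$. The choice $L=0$, $L_0=2R$ is always valid.

**Overlap:** Write $u_+=\max(u,0)$. We assume known $\beta\ge1$ and $\delta\ge0$ such that, for all $i\in\mathcal G$, $x\in X$, $v\in\mathbb R^d$ and $\tau\in\mathbb R$,

$$\mathbb E_{P_i(x)}(\langle v,g\rangle-\tau)_+\le\beta\,\mathbb E_{P(x)}(\langle v,g\rangle-\tau)_++\delta\|v\|.\tag{3}$$

Define

$$\Delta=\sup_{x\in X}\mathbb E_{P(x)}\langle g,x^*-x\rangle_+,\qquad \kappa=\frac\beta N,\qquad q=\kappa b=\frac{\alpha\beta}{1-\alpha}.$$

Thus $q<1$ if and only if $\alpha<1/(1+\beta)$. Three examples explain these definitions.

*Bounded likelihood ratio.* If $P_i(x)\le\beta P(x)$, then (3) holds with $\delta=0$. This is the case when $g=\nabla F(x,\xi)$ and the data laws satisfy $D_i\le\beta D$, where $D$ is their honest average. It covers arbitrary label skew when the class-conditional laws are common and each class has pooled frequency at least $1/\beta$. No two workers need ever draw the same sample. If $F(\cdot,\xi)$ is convex, then

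$$\Delta\le\mathbb E_D\big[F(x^*,\xi)-\min_XF(\cdot,\xi)\big],$$

so $\Delta=0$ when the sample losses share a minimizer (interpolation).

*Poor conditioning.* Let half of the honest workers hold $\frac12(u_1+\varepsilon u_2)^2$ and half hold $\frac12(u_1-\varepsilon u_2)^2$. Then $\beta=2$ and $\Delta=\delta=0$. The growth constant of [7] is at least $1/\varepsilon$.

*Bounded deviation.* If $\|g-\nabla f(x)\|\le K$, as in [1], Jensen's inequality gives (3) with $\beta=1$ and $\delta=K$. In this case $\Delta\le2K\mu$.

## III. Audited SGD

Assume $q<1$. For a horizon $T$ and a failure probability $p\in(0,1)$, set

$$J=\lceil\tfrac12\log_2(nT)\rceil,\qquad \ell=\ln\frac{8nT(J+1)}p,\qquad \Lambda=4(J+2)\sqrt{T\ell},$$

$$\rho=\Big(1+\frac\beta{\sqrt N}\Big)\Lambda+\frac{\delta T}R,\qquad H=\Big\lceil\frac{\ln T}{1-q}\Big\rceil,\qquad \nu=\frac bN+\frac1{\sqrt N}.$$

The step size is $\eta=\min\{1/(2L),\,\mu/(V\sqrt T)\}$, where $V=3R\nu\sqrt\ell+L_0$.

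For every message, the central node stores the *record*

$$a_{j,t}=\frac1{\sqrt2R}\Big(g_{j,t},\ \frac{\langle g_{j,t},x_t-x_1\rangle}\mu\Big)\in\mathbb R^{d+1},\qquad\|a_{j,t}\|\le1.$$

The filters of [1], [2] track the sum of each worker's records. We keep the individual terms. As in [1], $\mathcal G_t$ denotes the set of workers that have not been removed.

**Claims and covers:** At time $t$, a *claim* of worker $j$ is a pair $(j,w)$ with $w\in[0,1]^t$. Its mass is $|w|=\sum_sw_s$ and its vector is $a(j,w)=\sum_sw_sa_{j,s}$. An *$r$-cover* of this claim is a family of claims $(k,w^k)$, $k\in\mathcal G_t$, with

$$\kappa\sum_k|w^k|\le|w|,\qquad\Big\|a(j,w)-\kappa\sum_ka(k,w^k)\Big\|\le r.\tag{4}$$

The deterministic routine COVER minimizes the square of the norm in (4), subject to the mass constraint, by $T$ Frank–Wolfe steps. Each step is a fractional knapsack problem and is solved by sorting. The routine returns the result if it is a $2\rho$-cover, and otherwise fails.

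The vectors $\kappa\sum_ka(k,w^k)$ range over a polytope of diameter at most $2T$. Hence the optimization error is at most $16T^2/(T+2)\le3\rho^2$ [17, Theorem 1]. So COVER succeeds whenever a $\rho$-cover exists.

**Updating $\mathcal G_t$:** A *walk from $j$* starts at the claim $(j,\mathbf 1)$ and repeats the following step at most $H$ times. Call COVER on the current claim, whose weight vector we denote by $w$.

- If the call fails, *convict* the owner of the current claim and stop.
- Otherwise, move to $(k,w^k)$ with probability $\kappa|w^k|/|w|$, and stop with the remaining probability.

Byzantine workers can cover one another's claims, so a single test is not enough. The walk goes on to test the claims that were used in the cover.

**Algorithm 1** Audited SGD

```
Input: x_1, T, p;  G_0 = [n]
for t = 1 to T do
    Broadcast x_t and receive the messages g_{j,t};
    Replace any missing message, or one of norm above R, by 0;
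    Store the records a_{j,t} and set G_t = G_{t-1};
    repeat (one pass)
        Run ceil(ℓ√T) independent walks from each j in G_t;
        Remove the convicted workers from G_t;
    until a pass convicts nobody
    x_{t+1} = Proj_X( x_t − (η/N) Σ_{j in G_t} g_{j,t} );
end for
Output z, the average of x_2, ..., x_{T+1}
```

The effect of the Byzantine workers is measured by the error term

$$\epsilon=\frac1{NT}\sum_{t=1}^T\sum_{j\in\mathcal G_t\cap\mathcal B}\langle g_{j,t},x^*-x_t\rangle.\tag{5}$$

We bound it using three lemmas. The first is a uniform martingale bound of the kind studied in [18]. We prove it by PAC-Bayesian chaining, an idea from [19]. Let $\Theta=\{(v,\tau):\|v\|\le1,\ 0\le\tau\le1\}$. For any $\theta=(v,\tau)$, let $\varphi_\theta(a)=\min\{1,(\langle v,a\rangle-\tau)_+\}$. The minimum has no effect when $\theta\in\Theta$ and $\|a\|\le1$.

**Lemma III.1.** *Let $a_1,\dots,a_m$ be an adapted sequence in the unit ball, with $m\le4^J$. For a function $F$, put $Z(F)=\sum_s(F(a_s)-\mathbb E_{s-1}F(a_s))$. With probability at least $1-2(J+1)e^{-\ell}$,*

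$$\sup_{\theta\in\Theta}|Z(\varphi_\theta)|\le4(J+2)\sqrt{m\ell}.$$

*Proof.* Let $S_\sigma$ denote convolution in $\theta$ with $\mathcal N(0,\sigma^2I)$. Since $\|(a,-1)\|\le\sqrt2$, we have $|S_\sigma\varphi-\varphi|\le2\sigma/\sqrt\pi$. Put $\sigma_k=2^{-k}$, $\chi^0=\varphi$, and $\chi^k=\varphi-S_{\sqrt3\sigma_k}\varphi$ for $k\ge1$. Then $|\chi^k|\le2\sigma_k$. Since $S_{\sigma_k}S_{\sqrt3\sigma_k}=S_{\sigma_{k-1}}$, telescoping gives

$$S_{\sigma_J}\varphi=\sum_{k=0}^JS_{\sigma_k}\chi^k.$$

Fix $k$ and $\lambda\in\mathbb R$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Z(\chi^k_\theta)}\le e^{2\lambda^2\sigma_k^2m}$ for each $\theta$. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$\ln\mathbb E_{\theta'\sim\mathcal N(0,\sigma_k^2I)}e^{\lambda Z(\chi^k_{\theta'})}\le2\lambda^2\sigma_k^2m+\ell.$$

For $\theta\in\Theta$, the relative entropy of $\mathcal N(\theta,\sigma_k^2I)$ with respect to $\mathcal N(0,\sigma_k^2I)$ is at most $\sigma_k^{-2}$. The Donsker–Varadhan inequality then gives, for all $\theta\in\Theta$,

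$$\lambda Z\big((S_{\sigma_k}\chi^k)_\theta\big)\le\sigma_k^{-2}+\ell+2\lambda^2\sigma_k^2m.$$

Taking $\lambda=\pm\sqrt{(\sigma_k^{-2}+\ell)/(2\sigma_k^2m)}$ bounds the $k$th term in absolute value by $\sqrt{8m(1+\ell\sigma_k^2)}\le4\sqrt{m\ell}$. The remainder $\varphi-S_{\sigma_J}\varphi$ contributes at most $4m\sigma_J\le4\sqrt m$. A union bound over $k$ and the two signs finishes the proof. □

**Lemma III.2.** *With probability at least $1-p/4$, no honest worker is ever convicted, and for all $\|v\|\le1$,*

$$\kappa\sum_{i\in\mathcal G}\sum_{s\le T}\langle v,a_{i,s}\rangle_+\le\beta\sum_{s\le T}\mathbb E_{P(x_s)}\langle v,a\rangle_++\frac{\beta\Lambda}{\sqrt N},\tag{6}$$

*where $a$ is the record of a gradient drawn at $x_s$.*

*Proof.* For each $t\le T$, apply Lemma III.1 to the first $t$ records of each honest worker. Apply it also to all $Nt$ honest records, ordered by time and then by worker. There are at most $nT$ applications, so all hold with probability at least $1-p/4$. The deviations are at most $\Lambda$ for one worker and $\sqrt N\Lambda$ for the pool. Taking $\tau=0$ gives (6).

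For $\|v\|\le1$ we can write $\langle v,a_{i,s}\rangle=\langle v_s,g_{i,s}\rangle$, where $v_s$ depends only on $v$ and $x_s$, and $\|v_s\|\le1/R$. Combining (3) with the two deviation bounds gives

$$\sum_{s\le t}\varphi_\theta(a_{i,s})\le\kappa\sum_{k\in\mathcal G}\sum_{s\le t}\varphi_\theta(a_{k,s})+\rho\qquad(i\in\mathcal G,\ \theta\in\Theta).\tag{7}$$

Let $(i,w)$ be any claim of an honest worker. Let $C$ be the set of vectors $\kappa\sum_{k\in\mathcal G}a(k,w^k)$ that obey the mass constraint in (4). For a unit vector $v$, linear programming duality gives

$$\max_{y\in C}\langle v,y\rangle=\min_{0\le\tau\le1}\Big\{\tau|w|+\kappa\sum_{k\in\mathcal G}\sum_{s\le t}\varphi_{v,\tau}(a_{k,s})\Big\}.$$

For each such $\tau$ we also have $\langle v,a(i,w)\rangle\le\tau|w|+\sum_s\varphi_{v,\tau}(a_{i,s})$. By (7),

$$\langle v,a(i,w)\rangle\le\max_{y\in C}\langle v,y\rangle+\rho$$

for every unit $v$. Thus $a(i,w)$ is within distance $\rho$ of $C$. As long as no honest worker has been removed, every honest claim therefore has a $\rho$-cover. Hence there is no first honest conviction. □

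The next lemma is the main step. It holds for arbitrary records.

**Lemma III.3.** *Fix $t$, the records and $\mathcal G_t$. Let $j\in\mathcal G_t$ be Byzantine, and let $\pi_j$ be the probability that a walk from $j$ convicts some worker. For every $\|v\|\le1$,*

$$\sum_{s\le t}\langle v,a_{j,s}\rangle\le\frac{U+2\rho}{1-q}+t\,(q^H+\pi_j),\qquad U=\kappa\sum_{i\in\mathcal G}\sum_{s\le t}\langle v,a_{i,s}\rangle_+.$$

*Proof.* The possible walks form a tree of claims with root $(j,\mathbf 1)$. We omit claims of zero mass, whose vectors are zero. The transition probabilities telescope, so a node $(k,w)$ at depth $h$ is visited with probability $\kappa^h|w|/t$.

Let $\mathcal N_h$ be the set of nodes at depth $h$ whose entire path, including the node itself, belongs to Byzantine workers. Then $|\mathcal N_h|\le b^h$. Put

$$A_h=\kappa^h\sum_{(k,w)\in\mathcal N_h}\langle v,a(k,w)\rangle.$$

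Consider $(k,w)\in\mathcal N_h$ with $h<H$. If COVER fails, we use $\langle v,a(k,w)\rangle\le|w|$. If it succeeds, the honest part of the cover contributes at most $U$, so

$$\langle v,a(k,w)\rangle\le U+2\rho+\kappa\sum_{k'\in\mathcal G_t\cap\mathcal B}\langle v,a(k',w^{k'})\rangle.$$

Multiplying by $\kappa^h$ and summing over $\mathcal N_h$ gives

$$A_h\le A_{h+1}+q^h(U+2\rho)+t\Pr[\text{the walk convicts at a node of }\mathcal N_h].$$

The events on the right are disjoint for different $h$. Finally, $A_H\le\kappa^Hb^Ht=q^Ht$. Summing over $h<H$ proves the lemma. □

Note that $\pi_j$ does not depend on $v$. Thus, when $\pi_j$ is small, the total of a Byzantine worker's records is close to a nonnegative combination of honest records, with coefficients at most $\kappa/(1-q)$. In effect, a worker that survives the audit can only reweight honest data. The mass constraint is what makes the audit efficient: the walk reaches a failing claim with probability proportional to the largest harm that claim could do.

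**Theorem III.4.** *In the model of Section II, let $\alpha<1/(1+\beta)$ and put*

$$\Gamma=\frac{\alpha(\beta\Delta+4\mu\delta)}{1-(1+\beta)\alpha}.$$

*With probability at least $1-p$, Algorithm 1 returns $z$ with*

$$f(z)-f(x^*)\le\Gamma+\frac{L\mu^2}T+\frac{2L_0\mu}{\sqrt T}+\frac{7R\mu\nu\Lambda}{(1-q)T}.\tag{8}$$

*In particular, for $L$-smooth $f$, the error is at most $\Gamma+\gamma$ after*

$$T=\tilde O\left(\frac{L\mu^2}\gamma+\frac{R^2\mu^2}{(1-q)^2}\Big(\frac1{n\gamma^2}+\frac{\alpha^2}{\gamma^2}\Big)\right)$$

*iterations. Apart from $T$ projections, the number of arithmetic operations is polynomial in $n$, $d$, $T$, $1/(1-q)$ and $\log(1/p)$.*

*Proof.* There are at most $T+n$ passes. If some $j\in\mathcal G_t$ has $\pi_j>T^{-1/2}$ at the start of a pass, that pass convicts nobody with conditional probability at most $e^{-\ell}$. So, with probability at least $1-p/4$, every audit ends with $\pi_j\le T^{-1/2}$ for all remaining $j$. Assume this event and that of Lemma III.2.

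Let $v^*=((x^*-x_1)/\mu,\,-1)/\sqrt2$. Then $\|v^*\|\le1$ and

$$\langle v^*,a_{j,t}\rangle=\frac{\langle g_{j,t},x^*-x_t\rangle}{2R\mu}.$$

For this direction, (6) gives $U\le\beta T\Delta/(2R\mu)+\beta\Lambda/\sqrt N$ at all times.

The messages of a Byzantine worker $j$ are used at times $1,\dots,t_j$, where $t_j$ is the last audit it survives. If there is none, it contributes nothing. Otherwise, apply Lemma III.3 at the end of that audit. Since $t_j(q^H+\pi_j)\le1+\sqrt T\le\Lambda$,

$$\sum_{s\le t_j}\langle v^*,a_{j,s}\rangle\le\frac1{1-q}\left(\frac{\beta T\Delta}{2R\mu}+\frac{2\delta T}R+3\Big(1+\frac\beta{\sqrt N}\Big)\Lambda\right).$$

Sum over the Byzantine workers and use $\frac bN(1+\beta/\sqrt N)\le\nu$. This gives

$$\epsilon\le\Gamma+\frac{6R\mu\nu\Lambda}{(1-q)T}.\tag{9}$$

The rest is the usual descent argument, as in [2]. The update direction is $\hat g_t=\nabla f(x_t)+e_t+c_t$. Here $e_t$ is the honest sampling error and $c_t$ is the Byzantine contribution, with $\|c_t\|\le bR/N$. The conditional mean of $\|e_t\|$ is at most $R/\sqrt N$. By the inequalities of McDiarmid and Azuma, with probability at least $1-p/2$,

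$$\max_t\|e_t\|\le3R\sqrt{\ell/N},\qquad\sum_t\langle e_t,x^*-x_t\rangle\le3R\mu\sqrt{T\ell/N}.$$

In particular, $\|e_t+c_t\|+L_0\le V$. The projection step satisfies

$$2\eta\langle\hat g_t,x_{t+1}-x^*\rangle\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2-\|x_{t+1}-x_t\|^2.$$

Combine this with convexity, (2), $\eta L\le1/2$ and the inequality $Vr-r^2/(4\eta)\le\eta V^2$. We obtain

$$f(x_{t+1})-f(x^*)\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\eta}+\eta V^2+\langle e_t+c_t,x^*-x_t\rangle.$$

Averaging over $t$, and using Jensen's inequality and the value of $\eta$, gives

$$f(z)-f(x^*)\le\frac{L\mu^2}T+\frac{3\mu V}{2\sqrt T}+3R\mu\nu\sqrt{\frac\ell T}+\epsilon.$$

Now (8) follows from (9) and $\Lambda\ge8\sqrt{T\ell}$. The iteration count follows from $\nu\le2\alpha+\sqrt{2/n}$.

Finally, COVER is called at most $(T+n)\,n\lceil\ell\sqrt T\rceil H$ times, and each call takes $\tilde O(ndT^2)$ operations. □

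The algorithm does not need to know $\Delta$. Restarting it gives linear convergence under interpolation, for every condition number.

**Corollary III.5.** *Suppose that $D_i\le\beta D$ and $\alpha<1/(1+\beta)$. Let the sample losses be convex and $L$-smooth on $\mathbb R^d$ with a common minimizer, and let $f$ be $\lambda$-strongly convex. With probability at least $1-p$, a known bound on the distance to $x^*$ is halved in*

$$\tilde O\Big(\frac L\lambda+\frac{L^2(1/n+\alpha^2)}{\lambda^2(1-q)^2}\Big)$$

*iterations.*

*Proof.* Let $\mu$ be the known bound and let $X$ be the ball of radius $\mu$ around the current point. Then $R=2L\mu$ is valid and $\Gamma=0$. Apply Theorem III.4 with $\gamma=\lambda\mu^2/8$ and use strong convexity. □

## IV. Lower Bounds

We first show that the threshold and the floor are inherent.

**Theorem IV.1.** *Let $\beta>1$. For every algorithm, however many iterations it uses, there is an instance with linear sample losses and $D_i\le\beta D$ for which the following holds.*

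*(a) If $q\ge1$, then $\Delta=0$ and the expected error is at least $\frac b{2N}(1-1/\beta)$.*

*(b) If $q<1$ and $\beta\ge2$, then $\Delta>0$ and the expected error is at least $(1-1/c)\Gamma$. Here $\delta=0$ and $c=\lfloor(n-N/\beta)/b\rfloor\ge\lfloor\frac{1+\alpha}{2\alpha}\rfloor\ge2$.*

*Proof.* In (a), put $c=2$. Let $X$ be the probability simplex in $\mathbb R^c$. The sample losses are the coordinate functions $x(1),\dots,x(c)$ and the zero function. Choose $c$ disjoint groups of $b$ workers. A uniformly random group $w$ is Byzantine, but its members behave as if they were honest. Thus the output $z$ is independent of $w$, and $\mathbb E[1-z(w)]=1-1/c$. Below, all unassigned probability goes to the zero function.

(a) Group $k$ draws $x(k)$ with probability $1-1/\beta$. The likelihood ratio of this sample is $N/b\le\beta$, and the zero function has pooled probability at least $1/\beta$. We have $f(x)=\frac bN(1-1/\beta)(1-x(w))$ and $\Delta=0$, which gives the claim.

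(b) There are $n'=n-cb\ge N/\beta$ workers outside the groups. For a small $r>0$, each of them draws each coordinate function with probability $Nr/n'\le\beta r$. Group $k$ draws $x(k)$ with probability $\beta r/(1-q)$.

The pooled honest probability of $x(k)$ is $r$ for $k=w$ and $r/(1-q)$ otherwise. That of the zero function exceeds $1/\beta$ when $r$ is small. Hence $D_i\le\beta D$. Moreover $\Delta=r$ and

$$f(x)-f(x^*)=\frac{qr}{1-q}(1-x(w))=\Gamma\,(1-x(w)).\qquad\square$$

We now turn to variance reduction. In its ideal form, each honest worker sends the exact mean of its message.

**Theorem IV.2.** *Let $\alpha=1/12$ and $\beta=10$. There is a constant $c>0$ such that, for every $n$ divisible by 12, some random instance of Section II in dimension $n$ has the following properties.*

*(a) It satisfies $P_i(x)\le\beta P(x)$, $\Delta=0$, $\mu=\sqrt{11}$ and $R=O(n^2)$. Hence, with high probability, Algorithm 1 reaches error $1/4$ in $\tilde O(n^4)$ iterations and polynomial time.*

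*(b) Suppose that the honest workers send the exact $f_i(x_t)$ and $\nabla f_i(x_t)$ instead. Then any randomized algorithm with $T$ iterations has error at least $1/3$, with probability at least $1-(T+1)e^{-cn}$.*

*In this instance $f$ is nonsmooth, the $f_i$ are nonconvex, and the laws $P_i(x)$ are specified separately at each point.*

*Proof.* We use the classical device of hiding the minimizer in a region that any fixed query is exponentially unlikely to hit [20].

*Step 1: Functions that do not depend on $\mathcal B$.* Use the inner product $\langle x,y\rangle=\frac1n\sum_ix(i)y(i)$. Let

$$X=\{x\in[0,12]^n:\langle x,\mathbf 1\rangle=1\},\qquad x_1=\mathbf 1.$$

Choose $\mathcal B$ uniformly and put $x^*=12\cdot\mathbf 1_{\mathcal B}$. Let $\psi(u)=u$ for $u\le1$ and $\psi(u)=2-1/u$ for $u\ge1$. Define

$$\phi(x)=32\|x-\mathbf 1\|^2,\qquad h_i(x)=\big(\psi(x(i))+\phi(x)-\tfrac12\big)_+.$$

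Call $i$ *live* at $x$ if $h_i(x)>0$, and set $\nabla h_i(x)=0$ otherwise. Let $h$ and $m$ be the averages of $h_i$ and of $x(i)$ over $i\in\mathcal G$. For a function $F$, write $\mathrm DF(x)=\langle\nabla F(x),x-x^*\rangle$.

Put $m_0=1-10^{-4}$ and

$$Y=\{x:\langle x,\mathbf 1\rangle=1,\ m(x)\ge m_0,\ x(i)\ge0\text{ for }i\in\mathcal G\}.$$

On $Y$ we have $\mathrm D\phi=2\phi-704(1-m)\ge2\phi-\frac1{12}$. The honest average $s^2$ of $(x(i)-1)^2$ is at most $\phi/16$. Four facts follow on $Y$.

(i) *At least half of the honest workers are live.* If $i$ is not live, then $x(i)\le1/2$ and $\phi\le1/2$. So the fraction of such workers is at most $4s^2\le1/8$.

(ii) *$h\ge1/3$ and $h_i\le5h$.* Since $\psi(u)\ge1-|u-1|$, we have $h\ge\frac12+\phi-\frac14\sqrt\phi\ge\frac13+\frac\phi2$. Also $h_i\le\frac32+\phi$.

(iii) *$h$ is convex.* Write

$$h_i=\big(x(i)+\phi-\tfrac12\big)_+-\big(x(i)-\psi(x(i))\big).$$

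Along any unit direction, the honest average of the first term has distributional second derivative at least 32, by (i). That of the subtracted term is at most 4, since $|\psi''|\le2$.

(iv) *$\mathrm Dh\ge h$.* For a live honest worker,

$$\mathrm Dh_i-h_i=x(i)\psi'(x(i))-\psi(x(i))+\mathrm D\phi-\phi+\tfrac12\ge\phi+\tfrac14-2|x(i)-1|.$$

For the other honest workers the difference is zero. Therefore $\mathrm Dh-h\ge\frac12(\phi+\frac14)-\frac12\sqrt\phi\ge0$.

Each $h_i$ satisfies $h_i(y)\ge h_i(x)+\langle\nabla h_i(x),y-x\rangle-o(\|y-x\|)$. By (iii), $\nabla h$ is therefore a subgradient of $h$.

*Step 2: The objectives.* For $x\in X\setminus\{x^*\}$ we have $m(x)>0$. For honest $i$, define

$$\lambda(x)=\min\{1,m(x)/m_0\},\qquad y(x)=x^*+\frac{x-x^*}{\lambda(x)}\in Y,\qquad f_i(x)=\lambda(x)h_i(y(x)).$$

Set $f_i(x^*)=0$. If $m(x)<m_0$, the vector $y(x)-x^*$ is nonnegative on $\mathcal G$ with sum at most $n$, and nonpositive on $\mathcal B$ with the opposite sum. So $\|y(x)-x^*\|^2\le2n$, and $f_i$ is continuous at $x^*$.

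The perspective $\lambda h(x^*+(x-x^*)/\lambda)$ is jointly convex on the convex set $\{(x,\lambda):0<\lambda\le\lambda(x)\}$. By (iv), it is nonincreasing in $\lambda$, so $f(x)$ is its minimum over $\lambda$. Hence $f$ is convex, with minimum value $f(x^*)=0$.

Set $\nabla f_i(x^*)=0$, and set $\nabla f_i=\nabla h_i$ where $m\ge m_0$. Elsewhere use the chain rule:

$$\nabla f_i(x)=\nabla h_i(y)+\big(h_i(y)-\mathrm Dh_i(y)\big)\frac{\nabla m}{m_0},\qquad y=y(x).$$

All these vectors have norm $O(n)$, and their honest average is a subgradient of $f$. Where $m<m_0$, this follows from the lower expansion at the end of Step 1. Where $m\ge m_0$, the tangent plane lies below $h$ on $Y$ and is nonpositive at $x^*$ by (iv), so it lies below $f$.

We claim that on $X$,

$$0\le \mathrm Df_i\le5\,\mathrm Df\qquad(i\in\mathcal G).\tag{10}$$

Where $m<m_0$, we have $\mathrm Df_i=f_i$, and (ii) applies. Where $m\ge m_0$, a worker that is not live has $\mathrm Df_i=0$. A live worker has

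$$\mathrm Df_i=\min\{x(i),1/x(i)\}+\mathrm D\phi.$$

If $x(i)\ge1/4$, the first term is at least $1/12$. Otherwise $\phi>1/4$, and so $\mathrm D\phi>0$. In both cases $\mathrm Df_i\ge0$. For the upper bound, $\mathrm Df\ge1/3$ by (ii) and (iv), and $\mathrm Df\ge\frac12(\mathrm D\phi)_+$ by (i). Thus $\mathrm Df_i\le1+(\mathrm D\phi)_+\le5\,\mathrm Df$.

*Step 3: The stochastic gradients.* At $x^*$, all honest workers send zero. At any other $x$, let $e=(x-x^*)/\|x-x^*\|$ and write $\nabla f_i(x)=r_ie+u_i$ with $u_i\perp e$. Let $\bar r>0$ and $\bar u$ be the honest averages. By (10), $0\le r_i\le5\bar r$.

Worker $i$ draws a bit $\xi$ with mean $r_i/(6\bar r)$. Independently, it draws $k\in\mathcal G$ with probability $(1+\mathbf 1_{k=i})/(N+1)$. It sends

$$g=6\bar r\,\xi\,e+\bar u+(N+1)(u_k-\bar u).$$

This vector has mean $\nabla f_i(x)$ and norm $O(n^2)$. Also $\langle g,x^*-x\rangle\le0$, so $\Delta=0$.

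Let $Q$ be the law of a bit with mean $1/6$. The pooled probability of $(\xi,k)$ is at least $Q(\xi)/(N+1)$. Its probability for worker $i$ is at most $10\,Q(\xi)/(N+1)$. The map from $(\xi,k)$ to $g$ is the same for all workers, so $P_i(x)\le10P(x)$. Since $q=10/11$, part (a) follows from (8) with $L=0$ and $L_0=2R$.

*Step 4: Exact replies.* Each Byzantine worker $j$ replies with $(h_j,\nabla h_j)$. Fix the algorithm's coins and run it against the replies $(h_i,\nabla h_i)_{i\in[n]}$. This produces $T$ queries and an output, none of which depends on $\mathcal B$.

For a fixed $x\in X$, the number $m(x)$ is the mean of $N$ coordinates sampled without replacement. These coordinates lie in $[0,12]$ and have population mean 1. Hoeffding's inequality [21] gives

$$\Pr[m(x)<m_0]\le\exp\big(-2(1-m_0)^2N/144\big)=e^{-cn}.$$

So, except with probability $(T+1)e^{-cn}$, all $T+1$ points satisfy $m\ge m_0$. In that case the true replies equal the simulated ones, and $f(z)=h(z)\ge1/3$ by (ii). □

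## V. Conclusion

For smooth convex problems with bounded gradients and overlapping honest distributions, the iteration count (1) is attainable in polynomial time below the threshold $1/(1+\beta)$, up to the floor $\Gamma$ and a factor $(1-q)^{-2}$. Under bounded likelihood ratios and interpolation, the floor disappears. The method checks individual stochastic gradients against one another, and in this model their exact means can be exponentially less useful.

Three questions remain open. The first is whether the separation persists for convex sample losses with overlapping data laws, which Theorem IV.2 does not cover. The second is the optimal floor as β approaches 1, where [2] has no floor and our bound still has one. The third is whether the audit, whose running time is a polynomial of high degree, can be carried out in nearly linear time.
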